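\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Selecting Target Sets of Approximately Minimum Cover Time in Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ nodes of a weighted undirected graph that a random walk covers in the least expected time. The cover time is submodular in the target set, but submodularity alone permits only polynomial approximation ratios under a cardinality constraint. We give a deterministic polynomial-time algorithm that returns exactly $k$ nodes with cover time at most $C+O(C^{5/6}D^{1/6}+D)$. Here $C$ is the optimal cover time, and $D$ is the largest hitting time of an optimal target, either from the initial distribution or from another optimal target. The approximation ratio therefore tends to one as $D/C\to0$. For walks that start from the stationary distribution, and for walks that must return to a given origin, the ratio is bounded by an absolute constant on every instance. The algorithm rests on a structural result: up to an error of the same form, the cover time of a set is determined by how well its resistance embedding can be approximated by subspaces of growing dimension. We also show that exact minimization is NP-hard.
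\end{abstract}

\section{Introduction}
\label{sec:intro}

The cover time of a set of nodes is the expected number of steps that a random walk needs to visit all of them. It measures the delay of any protocol in which a wandering token must reach each of several locations, such as a query that collects data in a sensor network \cite{avin}. When the designer is free to choose the locations, the question is which $k$ nodes the walk covers fastest.

Clark, Alomair, Bushnell, and Poovendran \cite{clark} studied random walk times as functions of the target set and proved that the cover time is submodular. Hence the cover time minus a fixed reward per target can be minimized with polynomially many evaluations. This method does not control the number of targets. On the complete graph, for example, it returns either no nodes or all of them. Once the number of targets is prescribed, submodularity is of limited help: polynomially many evaluations cannot approximate the minimum of a general monotone submodular function on $n$ elements within a factor $o(\sqrt{n/\log n})$ \cite{svitkina}.

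Probabilistic estimates do better. For a stationary start, the bound of Matthews \cite{matthews} shows that the $k$ nodes with the smallest hitting times are within a factor $O(\log k)$ of optimal. Much sharper estimates are available through the Gaussian free field \cite{dlp,zhai}. They evaluate one given set, however, and offer no way to search among $\binom nk$ sets.

In this paper, we show that for reversible walks the search can be carried out in polynomial time, with a loss that is of lower order whenever the cover time dominates the hitting times. Our contributions are as follows.
\begin{itemize}
\item For any initial distribution, we select exactly $k$ nodes with cover time at most $C+O(C^{5/6}D^{1/6}+D)$, where $C$ is the optimum and $D$ is the largest hitting time associated with an optimal set. For a stationary start, or for round trips from a given node, this yields a constant-factor approximation on all instances.

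\item We prove that the expected maximum of the Gaussian free field on a set equals the value of a convex program, with leading constant one and an error that is of lower order when the maximum is large compared with the standard deviations. The program has the form of generic chaining, with the cardinality of each net replaced by the dimension of a subspace. This replacement fails for general Gaussian processes. It is valid for free fields because the covering numbers of their projections grow only linearly with the dimension.

\item We show that exact minimization is NP-hard. We also show, for every irreducible chain, that the greedy algorithm for \emph{maximizing} the cover time has a ratio that tends to one as $D/C\to0$.
\end{itemize}

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} collects background. Section \ref{sec:min} presents the algorithm and its analysis. Section \ref{sec:further} contains the convex formula and the results on maximization and hardness. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

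\section{Related Work}
\label{sec:related}

Selection of targets under the cover time objective was introduced in \cite{clark}. Other work on target selection, such as \cite{mavroforakis}, concerns the time to reach the first target. We are not aware of an earlier guarantee for minimizing the cover time over sets of a prescribed size, beyond the logarithmic one that follows from \cite{matthews}.

Estimation of the cover time of a whole graph is well developed. Kahn, Kim, Lov\'asz, and Vu \cite{kklv} gave a deterministic $O((\log\log n)^2)$-approximation. Ding, Lee, and Peres \cite{dlp} obtained a constant factor by relating the cover time to the free field and to Talagrand's generic chaining \cite{talagrand}. Following work of Ding \cite{ding}, Zhai \cite{zhai} proved that the relation with the free field is asymptotically exact when hitting times are negligible compared with the cover time. This is also the regime in which the time to cover is concentrated \cite{aldous}. Combined with Meka's algorithm for Gaussian suprema \cite{meka}, Zhai's theorem gives a deterministic approximation scheme for the value of the cover time in that regime. The hardness of exact evaluation is studied in \cite{aghazadeh}. Convex programs that describe general Gaussian suprema up to constant factors appear in \cite{borst}. None of these works optimizes over the target set.

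Several ideas in our proofs come from elsewhere. The norm in Section \ref{subsec:flags} is modeled on the ground state of the generalized random energy model \cite{derrida,bovier}, and our lower bound uses a truncated second moment in the manner of Bramson \cite{bramson}. The packing lemma combines the identity behind Foster's theorem \cite{foster} with localized test functions, as in spectral embedding arguments \cite{lot,lyons}. Scanning points in decreasing order of fractional coverage is a device from clustering with outliers \cite{cgk}, and rounding at a random threshold is standard in submodular minimization \cite{lovasz}.

\section{Background and Preliminaries}
\label{sec:prelim}

This section defines the random walk times and relates them to the Gaussian free field. All constants hidden in $O(\cdot)$ are absolute. For vectors, $|\cdot|$ is the Euclidean norm.

\subsection{Random Walk Times}

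Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ nodes, with loops allowed and with positive edge weights $c_{xy}=c_{yx}$. Put $c_x=\sum_yc_{xy}$, and scale the weights so that $\sum_xc_x=1$. The walk $X_0,X_1,\ldots$ moves from $x$ to $y$ with probability $c_{xy}/c_x$, and its stationary distribution is $\pi(x)=c_x$. Every irreducible reversible Markov chain has this form.

\begin{definition}
Let $\tau_x=\min\{t\ge0:X_t=x\}$. For an initial distribution or node $\rho$ and a nonempty set $S$, the hitting and cover times are
$$H(\rho,S)=\E_\rho\min_{x\in S}\tau_x,\qquad C(\rho,S)=\E_\rho\max_{x\in S}\tau_x.$$
We set $C(\rho,\emptyset)=0$. The commute time is $K(x,y)=H(x,y)+H(y,x)$. The round-trip cover time $C^+(o,S)$ is the expected time for a walk started at $o$ to visit all of $S$ and return to $o$.
\end{definition}

Our error terms involve the quantities
\begin{align*}
D(\rho,S)&=\max\Big\{\max_{x\in S}H(\rho,x),\ \max_{x,y\in S}H(x,y)\Big\},\\
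\Delta(o,S)&=\max_{x\in S}K(o,x).
\end{align*}
Clearly $\Delta(o,S)\le C^+(o,S)$. By reversibility, there is a symmetric positive semidefinite matrix $\Phi$ such that $H(x,y)=\Phi_{yy}-\Phi_{xy}$ and $H(\pi,y)=\Phi_{yy}$ \cite[Chs. 2--3]{aldousfill}. Since $|\Phi_{xy}|\le\max\{\Phi_{xx},\Phi_{yy}\}$,
\begin{equation}
\label{eq:stationary}
D(\pi,S)\le2\max_{x\in S}H(\pi,x)\le2C(\pi,S).
\end{equation}

\subsection{The Gaussian Free Field}
\label{subsec:gff}

Fix a root $o\in V$ and a radius $\Delta>0$, and let
$$W=\{x\in V:K(o,x)\le\Delta\}.$$
Let $L_o$ be the weighted Laplacian with the row and column of $o$ removed. The \emph{resistance embedding} in $\mathcal H=\mathbb R^{n-1}$ is given by $v_o=0$ and $v_x=(\Delta L_o)^{-1/2}e_x$ for $x\ne o$, where $e_x$ is a standard basis vector. With our scaling, commute times equal effective resistances \cite{chandra}, so $|v_x-v_y|^2=K(x,y)/\Delta$. In particular, $|v_x|\le1$ for $x\in W$. The definition of the Laplacian gives
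\begin{equation}
\label{eq:isotropy}
\sum_{\{x,y\}\in E}\Delta c_{xy}(v_x-v_y)(v_x-v_y)^T=I.
\end{equation}
For $f:V\to\mathbb R$, let $\mathcal E(f)=\sum_{\{x,y\}\in E}\Delta c_{xy}(f(x)-f(y))^2$. The Dirichlet principle gives
\begin{equation}
\label{eq:dirichlet}
(f(x)-f(o))^2\le\mathcal E(f)\qquad\text{for }x\in W.
\end{equation}

Let $\xi$ be a standard Gaussian vector in $\mathcal H$. The process $\eta_x=\sqrt\Delta\,\ip{\xi}{v_x}$ is the Gaussian free field rooted at $o$. The \emph{width} of a set $S\subseteq W$ is
$$w(S)=\E\max_{x\in S\cup\{o\}}\ip{\xi}{v_x}.$$
We use Gaussian concentration in the following form: if $f$ is $1$-Lipschitz and $t\ge0$, then
\begin{equation}
\label{eq:concentration}
\Pr\big(f(\xi)\ge\E f(\xi)+t\big)\le e^{-t^2/2}.
\end{equation}
The maximum defining $w(S)$ is $1$-Lipschitz in $\xi$, so its expected excess over its mean is at most $\int_0^\infty e^{-t^2/2}dt<3/2$. Hence, for $S,S'\subseteq W$,
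\begin{equation}
\label{eq:union}
w(S\cup S')\le\max\{w(S),w(S')\}+3.
\end{equation}

Now run the walk from $o$ in continuous time, with independent exponential holding times of mean one. The local time at $x$ is the time spent at $x$ divided by $c_x$. Let $\ell_x(u)$ be its value when the local time at $o$ reaches $u$.

\begin{theorem}[\cite{ekmrs}; \cite{lupu} and \cite{zhai}, Theorem 3.1]
\label{thm:rayknight}
Let $u>0$, and let $\eta$ be independent of the walk.

(i) The vectors $(\ell_x(u)+\frac12\eta_x^2)_{x\in V}$ and $(\frac12(\eta_x+\sqrt{2u})^2)_{x\in V}$ have the same distribution.

(ii) The vector $(\sqrt{2\ell_x(u)})_{x\in V}$ is stochastically dominated by $(\max\{\eta_x+\sqrt{2u},0\})_{x\in V}$.
\end{theorem}

The next lemma is the argument of \cite{dlp,zhai} applied to a subset of the nodes.

\begin{lemma}
\label{lemma:width}
If $S\subseteq W$ contains a node other than $o$, then
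$$w(S)\le\sqrt{2C^+(o,S)/\Delta}\le w(S)+3.$$
\end{lemma}

\begin{IEEEproof}
Let $N$ be the number of excursions from $o$ needed to cover $S$, and let $U$ be the local time at $o$ when $S$ is covered. An excursion has mean length $1/c_o$, so Wald's identity gives $C^+(o,S)=\E N/c_o=\E U$. Write $\eta^*=\max_{x\in S\cup\{o\}}\eta_x$.

By Theorem \ref{thm:rayknight}(ii) and the symmetry of $\eta$, we have $\Pr(U<u)\le\Pr(\eta^*<\sqrt{2u})$. Hence $\sqrt{2\E U}\ge\E\sqrt{2U}\ge\E\eta^*$, which is the lower bound.

If $U>u$, then $\ell_x(u)=0$ for some $x\in S$. For the first such $x$ in a fixed order, $\eta_x^2\le\Delta$ holds with conditional probability at least $2/3$. Theorem \ref{thm:rayknight}(i) therefore gives
$$\tfrac23\Pr(U>u)\le\Pr(\eta^*\ge\sqrt{2u}-\sqrt\Delta).$$
By (\ref{eq:concentration}), the variable $\sqrt{2U/\Delta}-w(S)-1$ exceeds $t\ge0$ with probability at most $\frac32e^{-t^2/2}$. Its positive part thus has second moment at most $3$, and the upper bound follows from the triangle inequality in $L^2$.
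\end{IEEEproof}

\section{Minimizing the Cover Time}
\label{sec:min}

In this section, we state the main result, construct a convex relaxation, and show how to round it.

\subsection{Problem Formulation}

Given the graph, an initial distribution $\rho$, and an integer $1\le k\le n$, the problem is
\begin{equation}
\label{eq:problem}
\begin{array}{ll}
\mbox{minimize}&C(\rho,S)\\
\mbox{s.t.}&S\subseteq V,\ |S|=k.
\end{array}
\end{equation}
The round-trip problem has objective $C^+(o,S)$ for a given node $o$. All input data are rational.

\begin{theorem}
\label{thm:main}
For random walks on connected weighted undirected graphs, there is a deterministic polynomial-time algorithm with the following guarantees.

(i) Given $\rho$ and $k$, it returns a set $\hat S$ of size $k$ such that, for every set $S$ of size $k$,
$$C(\rho,\hat S)\le C+O\big(C^{5/6}D^{1/6}+D\big),$$
where $C=C(\rho,S)$ and $D=D(\rho,S)$.

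(ii) Given $o$ and $k$, it returns a set $\hat S$ of size $k$ such that, for every set $S$ of size $k$,
$$C^+(o,\hat S)\le C^+(o,S)+O\big(C^+(o,S)^{5/6}\Delta(o,S)^{1/6}\big).$$
\end{theorem}

Taking $S$ to be optimal, and using (\ref{eq:stationary}) and $\Delta(o,S)\le C^+(o,S)$, we obtain the following.

\begin{corollary}
For (\ref{eq:problem}) with $\rho=\pi$, and for the round-trip problem, the approximation ratio is at most an absolute constant. For arbitrary $\rho$, the ratio for (\ref{eq:problem}) tends to one along any sequence of instances with optimal sets $S^*$ satisfying $D(\rho,S^*)/C(\rho,S^*)\to0$.
\end{corollary}

By Lemma \ref{lemma:width}, the main task is to minimize the width. The root $o$ and radius $\Delta$ are fixed until Section \ref{subsec:algorithm}.

\subsection{Flags and Packings}
\label{subsec:flags}

Fix integers $N_j$ with $e^{j^2/2}\le N_j\le2e^{j^2/2}$ for $j\ge1$. The maximum of $N_j$ independent standard Gaussian variables is then roughly $j$. Let $J$ be the least index with $J\ge2$ and $N_J\ge n$.

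\begin{definition}
A \emph{flag} $F$ is a sequence of subspaces $F_1\subseteq\cdots\subseteq F_J=\mathcal H$. Its norm is
$$\|v\|_F=\min\Big\{\sum_{j=1}^Jj|u_j|:v=\sum_{j=1}^Ju_j,\ u_j\in F_j\Big\}.$$
We write $\Pi_j$ for the orthogonal projection onto $F_j$, with $\Pi_0=0$, and put $Q_j=\Pi_j-\Pi_{j-1}$.
\end{definition}

The unit ball of this norm is the convex hull of the balls of radius $1/j$ in the subspaces $F_j$. By duality,
\begin{equation}
\label{eq:dual}
\|v\|_F=\max\{\ip yv:|\Pi_jy|\le j\text{ for all }j\}.
\end{equation}
An optimal decomposition can be put in the following form.

\begin{lemma}
\label{lemma:canonical}
For every flag $F$ and vector $v$, there are operators $B_j=\sum_{i\le j}\beta_{ij}Q_i$ with $\beta_{ij}\in[0,1]$, $B_0=0$, and $B_J=I$, such that
$$\sum_{j=1}^Jj\,|B_jv-B_{j-1}v|\le\|v\|_F.$$
\end{lemma}

\begin{IEEEproof}
Take an optimal decomposition $v=\sum_ju_j$, and put $s_i=\sum_{j\ge i}|Q_iu_j|$, so that $s_i\ge|Q_iv|$. For $j\ge i$, let $\alpha_{ij}=|Q_iu_j|/s_i$. If $s_i=0$, take instead $\alpha_{ii}=1$ and $\alpha_{ij}=0$ for $j>i$. Define $\beta_{ij}=\alpha_{ii}+\cdots+\alpha_{ij}$. Then $\beta_{iJ}=1$, and
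$$|B_jv-B_{j-1}v|^2=\sum_{i\le j}\alpha_{ij}^2|Q_iv|^2\le\sum_{i\le j}|Q_iu_j|^2=|u_j|^2.$$
\end{IEEEproof}

A ball in dimension $d$ contains exponentially many separated points. The next lemma shows that a projection of the resistance embedding contains only linearly many. It is the only step in our analysis of the width that uses the graph.

\begin{lemma}
\label{lemma:packing}
Let $\Pi$ be an orthogonal projection of rank $d$, and let $\delta>0$. Suppose that $A\subseteq W$ satisfies $|\Pi(v_a-v_{a'})|>\delta$ for all distinct $a,a'\in A$. Then $|A|\le1+8d/\delta^2$.
\end{lemma}

\begin{IEEEproof}
For $a\in A$, define a function on $V$ by
$$f_a(x)=\max\{\delta/2-|\Pi(v_x-v_a)|,\,0\}.$$
These functions have disjoint supports, so all but at most one vanish at $o$. Each one that does has $\mathcal E(f_a)\ge\delta^2/4$ by (\ref{eq:dirichlet}). Across an edge $\{x,y\}$, at most two of the functions change value, each by at most $|\Pi(v_x-v_y)|$. By (\ref{eq:isotropy}),
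$$\sum_{a\in A}\mathcal E(f_a)\le2\sum_{\{x,y\}\in E}\Delta c_{xy}|\Pi(v_x-v_y)|^2=2d.$$
Hence $(|A|-1)\delta^2/4\le2d$.
\end{IEEEproof}

\subsection{A Semidefinite Relaxation}

We first show that a set of small width admits a flag in which its points have small norm on average.

\begin{proposition}
\label{prop:lower}
Let $\mu$ be a probability distribution on a set $S\subseteq W$, and let $w=w(S)$. There is a flag $F$ with $\dim F_j\le N_j$ for all $j$ such that
$$\sum_{x\in S}\mu(x)\|v_x\|_F\le w+O(1+w^{2/3}).$$
\end{proposition}

\begin{IEEEproof}
The matrix $\Sigma=\sum_x\mu(x)v_xv_x^T$ has trace at most one. For $j<J$, let $F_j$ be the span of its eigenvectors with eigenvalue greater than $1/N_j$. Then $\dim F_j\le N_j$. Put
$$j_0=144+\lceil w^{2/3}\rceil,\qquad\epsilon=6/\sqrt{j_0}\le1/2.$$
Since $\|v_x\|_F\le J$, we may assume that $j_0<J$.

\emph{Step 1: Dual vectors.} Fix $x\in S$. Let $y$ attain the maximum in (\ref{eq:dual}) for $v_x$, and write $a_i=|Q_iy|$ and $\sigma_i=|Q_iv_x|$. Then $\|v_x\|_F\le\sum_ia_i\sigma_i$ and $\sum_{i\le j}a_i^2\le j^2$. Define
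$$y_x=(1-\epsilon)\sum_{i>j_0,\ \sigma_i\ge i^{-3}}\frac{a_i}{\sigma_i}Q_iv_x.$$
The indices $i\le j_0$ contribute at most $j_0$ to $\sum_ia_i\sigma_i$, by the Cauchy--Schwarz inequality. The other omitted indices contribute at most $\sum_{i>j_0}i^{-2}\le1$. Therefore
\begin{equation}
\label{eq:gain}
\ip{y_x}{v_x}\ge(1-\epsilon)(\|v_x\|_F-j_0-1).
\end{equation}
Moreover, $\Pi_{j_0}y_x=0$, $|\Pi_jy_x|\le(1-\epsilon)j$, and $Q_iy_x$ is a multiple of $Q_iv_x$ with coefficient in $[0,i^4]$.

\emph{Step 2: Most pairs are nearly orthogonal.} Fix $x$, and draw $x'$ from $\mu$. For $i>j_0$, the vector $Q_iy_x$ has length at most $i$ and is orthogonal to $F_{i-1}$. Hence
$$\E\ip{Q_iy_x}{y_{x'}}^2\le i^8(Q_iy_x)^T\Sigma\,Q_iy_x\le i^{10}e^{-(i-1)^2/2}.$$
Summing the $L^2$ norms over $i\ge j$, we obtain for $j>j_0$
$$\E\ip{(I-\Pi_{j-1})y_x}{y_{x'}}^2=O\big(j^{10}e^{-(j-1)^2/2}\big).$$
Let $r(x,x')$ be the least $j\ge j_0$ with $\ip{(I-\Pi_j)y_x}{y_{x'}}\le1$. It exists because $\Pi_J=I$. By Markov's inequality, for $j>j_0$,
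\begin{equation}
\label{eq:overlap}
\mu\{x':r(x,x')=j\}=O\big(j^{10}e^{-(j-1)^2/2}\big).
\end{equation}

\emph{Step 3: Two moments.} Let $\mathcal A_x$ be the event that
\begin{align*}
\ip{\xi}{v_x}&\ge\ip{y_x}{v_x}-2,\quad\text{and}\\
\ip{\xi}{\Pi_jy_x}&\le|\Pi_jy_x|^2+j^{3/2}\quad\text{for }j_0<j\le J.
\end{align*}
Write $R(y)=\exp(\ip\xi y-|y|^2/2)$, so that $\E[R(y)R(y')]=e^{\ip y{y'}}$. Define $Z_x=R(y_x)\mathbf 1\{\mathcal A_x\}$ and $Z=\sum_x\mu(x)Z_x$. Weighting by $R(y_x)$ shifts the mean of $\xi$ to $y_x$, so
$$\E Z_x\ge1-e^{-2}-\sum_{j>j_0}e^{-j/2}\ge\tfrac12.$$

If $r(x,x')=j_0$, then $\ip{y_x}{y_{x'}}\le1$, and so $\E[Z_xZ_{x'}]\le e$. Suppose that $r(x,x')=j>j_0$. We factor $R(y_x)=R(\Pi_jy_x)R((I-\Pi_j)y_x)$. On $\mathcal A_x$, the first factor is at most $\exp(|\Pi_jy_x|^2/2+j^{3/2})$. Dropping the indicators then gives
$$\E[Z_xZ_{x'}]\le\exp\big((1-\epsilon)j^2/2+j^{3/2}+1\big).$$
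Combining these bounds with (\ref{eq:overlap}) yields
$$\E Z^2\le e+O\Big(\sum_{j>j_0}j^{10}e^{-\epsilon j^2/2+2j^{3/2}}\Big)=O(1),$$
because $\epsilon j^2/2\ge3j^{3/2}$ for $j>j_0$.

\emph{Step 4: Comparison with the width.} For $t\ge0$, let $S_t=\{x\in S:\ip{y_x}{v_x}\ge w+2+t\}$. The sum $\sum_{x\in S_t}\mu(x)Z_x$ has mean at least $\mu(S_t)/2$ and is at most $Z$. It vanishes unless $\max_{x\in S}\ip\xi{v_x}\ge w+t$. By (\ref{eq:concentration}) and the Cauchy--Schwarz inequality,
$$\mu(S_t)\le2\sqrt{\E Z^2}\,e^{-t^2/4}.$$
Integrating over $t$ gives $\sum_x\mu(x)\ip{y_x}{v_x}\le w+O(1)$. By (\ref{eq:gain}), the average of $\|v_x\|_F$ is at most $(1+2\epsilon)(w+O(1))+j_0+1$. Since $\epsilon w\le6w^{2/3}$, the proposition follows.
\end{IEEEproof}

We obtain a convex problem by replacing each subspace with a positive semidefinite matrix of bounded trace.

\begin{definition}
\label{def:gamma}
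A \emph{chaining} of a nonempty set $S\subseteq W$ consists of matrices $Y_1,\ldots,Y_{J-1}$ and, for each $x\in S$, vectors $0=p_{x,0},p_{x,1},\ldots,p_{x,J}=v_x$ in $\mathcal H$, such that
$$p_{x,j}p_{x,j}^T\preceq Y_j,\qquad\operatorname{tr}Y_j\le N_j\qquad(1\le j<J).$$
The cost of $x$ is $\sum_{j=1}^Jj|p_{x,j}-p_{x,j-1}|$. We let $\gamma(S)$ be the minimum, over all chainings, of the largest cost.
\end{definition}

Taking $p_{x,j}=0$ for $j<J$ shows that $\gamma(S)\le J$.

\begin{lemma}
\label{lemma:gamma}
Every nonempty $S\subseteq W$ satisfies $\gamma(S)\le w(S)+O(1+w(S)^{2/3})$.
\end{lemma}

\begin{IEEEproof}
The chainings form a compact convex set, on which each cost is continuous and convex. By the minimax theorem, it suffices to find, for every distribution $\mu$ on $S$, a chaining whose average cost under $\mu$ satisfies the bound. Take the flag of Proposition \ref{prop:lower} and set $Y_j=\Pi_j$. For each $x$, set $p_{x,j}=B_jv_x$, using the operators that Lemma \ref{lemma:canonical} provides for $v_x$. This vector lies in $F_j$ and has length at most one, so $p_{x,j}p_{x,j}^T\preceq\Pi_j$. The cost of $x$ is at most $\|v_x\|_F$.
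\end{IEEEproof}

We now allow each node $x\in W$ to be selected to a fractional extent $z_x$. For an integer $b\in\{2,\ldots,J\}$, consider the semidefinite program
\begin{equation}
\label{eq:sdp}
\begin{array}{ll}
\mbox{maximize}&\sum_{x\in W}z_x\\[2pt]
\mbox{s.t.}&\sum_{j=1}^Jj\,|q_{x,j}-q_{x,j-1}|\le bz_x\quad\forall x\\[4pt]
&\begin{pmatrix}Y_j&q_{x,j}\\q_{x,j}^T&z_x\end{pmatrix}\succeq0\quad\forall x,\ 1\le j<J\\[10pt]
&\operatorname{tr}Y_j\le N_j\quad 1\le j<J\\[2pt]
&0\le z_x\le1\quad\forall x.
\end{array}
\end{equation}
Here $q_{x,0}$ stands for $0$ and $q_{x,J}$ stands for $z_xv_x$. If $\gamma(S)\le b$, then (\ref{eq:sdp}) has value at least $|S|$. Indeed, take $z_x=1$ and $q_{x,j}=p_{x,j}$ for $x\in S$, and set these variables to zero for $x\notin S$.

\subsection{Rounding the Relaxation}

A solution of (\ref{eq:sdp}) may assign small weights to a set much larger than $k$, whose subspaces have correspondingly large dimension. The following lemma extracts a part of such a set that has small width. Define the \emph{load} of a flag by
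$$\Lambda(F)=\sum_{j=1}^{J-1}\frac{\dim F_j}{8^jN_j},$$
and write $h=\lceil b^{2/3}\rceil$. Note that $h\le b\le J$.

\begin{lemma}
\label{lemma:thin}
Let $F$ be a flag, and let $T\subseteq W$ satisfy $\|v_x\|_F\le b+5$ for all $x\in T$. Let $s$ be an integer with $1\le s\le|T|$ and $s\Lambda(F)\le8|T|$. Then a set $T'\subseteq T$ with $|T'|=s$ and $w(T')\le b+170h$ can be found in polynomial time.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: A forest.} Set $T_J=T$. For $j=J-1,\ldots,1$, greedily choose a maximal subset $T_j\subseteq T_{j+1}$ whose distinct elements satisfy $|\Pi_j(v_a-v_{a'})|>2^{-j}$. By Lemma \ref{lemma:packing},
$$|T_j|\le1+8\cdot4^j\dim F_j.$$
Give each $a\in T_{j+1}$ a parent $a'\in T_j$ with $|\Pi_j(v_a-v_{a'})|\le2^{-j}$. For $x\in T$, let $x_j$ be its ancestor at level $j$, so that $x_J=x$. Since the subspaces are nested,
\begin{equation}
\label{eq:ancestor}
|\Pi_j(v_x-v_{x_j})|\le\sum_{i=j}^{J-1}|\Pi_i(v_{x_{i+1}}-v_{x_i})|\le2^{1-j}.
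\end{equation}

\emph{Step 2: Choice of $T'$.} Arrange $T$ on a circle in depth-first order, so that the elements with a given ancestor form an arc. For an arc of $s$ elements, let $n_j$ be the number of their distinct ancestors at level $j$. Apart from the ancestor of the first element, each of these has its first descendant in $T$ inside the arc. A uniformly random arc therefore satisfies
$$\E n_j\le1+\frac{s|T_j|}{|T|}\le2+8\cdot4^j\,\frac{s\dim F_j}{|T|}\qquad(j<J).$$
It follows that
$$\E\sum_{j<J}\frac{n_j}{32^jN_j}\le1+\frac{8s\Lambda(F)}{|T|}\le65.$$
Let $T'$ be the arc that minimizes this sum. Then $n_j\le65\cdot32^jN_j$ for $j<J$. The same bound holds for $j=J$, since $n_J\le n\le N_J$.

\emph{Step 3: A union bound.} For each level-$j$ ancestor $a$ of an element of $T'$, with parent $a'$, define
$$M_j(a)=\operatorname{span}\{Q_iv_a,\ Q_iv_{a'}:i\le j\},$$
omitting $a'$ when $j=1$. This subspace has dimension at most $2j$, so the projection $\xi_{j,a}$ of $\xi$ onto it satisfies $\E|\xi_{j,a}|\le\sqrt{2j}$. We have
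$$2\ln(2^jn_j)\le j^2+2j\ln64+2\ln130\le(j+4.2)^2$$
and $\sqrt{2j}+4.2\le6\sqrt j$. Hence (\ref{eq:concentration}) gives, for $t\ge0$,
$$\Pr\big(|\xi_{j,a}|>j+6\sqrt j+t\big)\le\frac{e^{-t^2/2}}{2^jn_j}.$$
Let $\zeta$ be the least nonnegative number such that $|\xi_{j,a}|\le j+6\sqrt j+\zeta$ for all these pairs $(j,a)$. Then $\Pr(\zeta>t)\le e^{-t^2/2}$, and so $\E\zeta\le2$.

\emph{Step 4: The width.} Fix $x\in T'$, and take the operators $B_j$ that Lemma \ref{lemma:canonical} provides for $v_x$. For $j>h$, put $t_j=B_jv_{x_j}-B_{j-1}v_{x_{j-1}}$. Then
$$v_x=B_hv_{x_h}+\sum_{j=h+1}^Jt_j.$$
Although the operators depend on $x$, we always have $B_hv_{x_h}\in M_h(x_h)$ and $t_j\in M_j(x_j)$. The first of these vectors has length at most one. By (\ref{eq:ancestor}),
$$|t_j|\le|B_jv_x-B_{j-1}v_x|+6\cdot2^{-j},$$
and thus $\sum_{j>h}j|t_j|\le(b+5)+12$. Step 3 now gives
$$\ip\xi{v_x}\le h+(6+\zeta)\sqrt h+\Big(1+\frac{6+\zeta}{\sqrt h}\Big)(b+17).$$
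The right side is nonnegative and does not depend on $x$. Taking expectations and using $b/\sqrt h\le h$, we obtain $w(T')\le b+170h$.
\end{IEEEproof}

Two applications of this lemma produce exactly $k$ nodes.

\begin{proposition}
\label{prop:round}
Given a feasible point of (\ref{eq:sdp}) with $\sum_xz_x\ge k-1/2$, one can find in polynomial time a set $\hat S\subseteq\{x:z_x>0\}$ with $|\hat S|=k$ and $w(\hat S)\le b+175h$.
\end{proposition}

\begin{IEEEproof}
Discard the nodes with $z_x=0$, and list the others in nonincreasing order of $z_x$. Put $p_{x,j}=q_{x,j}/z_x$. The path $(p_{x,j})_j$ has cost at most $b$, and taking a Schur complement gives $z_xp_{x,j}p_{x,j}^T\preceq Y_j$.

\emph{Step 1: From matrices to flags.} For each $1\le j<J$, scan the list. Call $x$ a \emph{$j$-pivot} if $p_{x,j}$ is at distance more than $2^{-j}$ from the span of the vectors $p_{x',j}$ of the earlier $j$-pivots $x'$. Applying the Gram--Schmidt process to the $j$-pivots gives orthonormal vectors $f_x$ with $\ip{f_x}{p_{x,j}}>2^{-j}$. Summing over the $j$-pivots, we obtain
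\begin{equation}
\label{eq:pivots}
4^{-j}\sum_xz_x\le\sum_xf_x^TY_jf_x\le N_j.
\end{equation}
For each $m$, define a flag $F^m$ as follows. For $j<J$, the subspace $F^m_j$ is spanned by the vectors $p_{x,i}$ such that $i\le j$ and $x$ is an $i$-pivot among the first $m$ nodes. For every $x$ among the first $m$ nodes, $p_{x,j}$ is within $2^{-j}$ of $F^m_j$. Projecting each $p_{x,j}$ onto $F_j^m$ shows that
\begin{equation}
\label{eq:normbound}
\|v_x\|_{F^m}\le b+\sum_{j\ge1}(2j+1)2^{-j}=b+5.
\end{equation}

\emph{Step 2: A random threshold.} Write $\Lambda(m)=\Lambda(F^m)$, which is nondecreasing in $m$. Let $\theta$ be uniform on $(0,1]$, and let $m_\theta$ be the number of nodes with $z_x\ge\theta$. Then $\E m_\theta\ge k-1/2$. By (\ref{eq:pivots}),
$$\E\dim F_j^{m_\theta}\le\sum_{i\le j}4^iN_i\le2\cdot4^jN_j\qquad(j<J),$$
and therefore $\E\Lambda(m_\theta)\le2$.

Let $m'$ be the number of nodes with $z_x\ge1/4$. Since $m_\theta\ge m'$ with probability at least $1/4$, we have $\Lambda(m')\le8$. If $m'\ge1$, then (\ref{eq:normbound}) allows us to apply Lemma \ref{lemma:thin} to the first $m'$ nodes with $s=m'$. Thus these nodes form a set of width at most $b+170h$. If $m'\ge k$, we return any $k$ of them.

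\emph{Step 3: The remaining nodes.} Otherwise, let $s=k-m'\ge1$. Then $\E(m_\theta-m')\ge s-1/2\ge s/2$. Since $\Pr(m_\theta>m')\le1/4$, the event $m_\theta<k$ contributes at most $s/4$ to this expectation. Hence
$$8\,\E\big[(m_\theta-m')\mathbf 1\{m_\theta\ge k\}\big]\ge2s\ge s\,\E\Lambda(m_\theta).$$
Consequently some $m\ge k$ satisfies $s\Lambda(m)\le8(m-m')$, and it can be found by enumeration. Apply Lemma \ref{lemma:thin}, with the flag $F^m$, to the nodes in positions $m'+1,\ldots,m$. This gives a set of $s$ nodes with width at most $b+170h$. Together with the first $m'$ nodes, they form a set of size $k$. The bound on its width follows from (\ref{eq:union}).
\end{IEEEproof}

\subsection{Algorithm and Optimality Bound}
\label{subsec:algorithm}

Algorithm \ref{algo:main} tries every root, radius, and value of $b$, and keeps the set with the smallest certified bound. It never evaluates a cover time.

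\begin{algorithm}[!htp]
\caption{Selecting $k\ge2$ targets with small cover time.}
\label{algo:main}
\begin{algorithmic}[1]
\Procedure{Min\_Cover}{$G$, $\rho$, $k$}
\State \textbf{Input}: Weighted graph $G$, distribution $\rho$, size $k$
\State \textbf{Output}: Set $\hat S$ of $k$ nodes
\State $\beta_{min}\leftarrow\infty$
\ForAll{$o\in V$ and $\Delta\in\{K(o,x):x\ne o\}$}
\For{$b=2,\ldots,J$}
\State Solve (\ref{eq:sdp}) to additive error $1/2$
\State $\beta\leftarrow H(\rho,o)+\frac\Delta2\big(b+180\lceil b^{2/3}\rceil\big)^2$
\If{$\sum_xz_x\ge k-1/2$ and $\beta<\beta_{min}$}
\State $\hat S\leftarrow$ output of Proposition \ref{prop:round}
\State $\beta_{min}\leftarrow\beta$
\EndIf
\EndFor
\EndFor
\State \Return $\hat S$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
For $k=1$, both problems are solved exactly by computing hitting times. Assume that $k\ge2$.

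\emph{Optimality bound.} By Proposition \ref{prop:round} and Lemma \ref{lemma:width}, the output and its root $\hat o$ satisfy
\begin{equation}
\label{eq:certificate}
C(\rho,\hat S)\le H(\rho,\hat o)+C^+(\hat o,\hat S)\le\beta_{min}.
\end{equation}
Now let $S$ be any set of size $k$, let $o$ be any root that is tried, and take $\Delta=\Delta(o,S)$. Then $S\subseteq W$. Put $a=\sqrt{2C^+(o,S)/\Delta}$. We have $a\ge\sqrt2$, and $a\ge w(S)$ by Lemma \ref{lemma:width}. For $b=\max\{2,\lceil\gamma(S)\rceil\}$, the program (\ref{eq:sdp}) has value at least $k$, so the test $\sum_xz_x\ge k-1/2$ succeeds. By Lemma \ref{lemma:gamma}, $b\le a+O(a^{2/3})$. Therefore
\begin{align}
\beta_{min}&\le H(\rho,o)+\tfrac\Delta2\big(a+O(a^{2/3})\big)^2\nonumber\\
&\le H(\rho,o)+C^+(o,S)+O\big(C^+(o,S)^{5/6}\Delta^{1/6}\big).\label{eq:score}
\end{align}
For part (ii), we run the algorithm with only the given root $o$ and with $\rho=o$. The claim then follows from (\ref{eq:certificate}) and (\ref{eq:score}).

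For part (i), choose $o\in S$, so that $H(\rho,o)\le D$ and $\Delta\le2D$. By the strong Markov property at the first visit to $S$, some $x\in S$ has $C(x,S)\le C$. A walk from $o$ can first reach $x$, then cover $S$, and then return to $o$. Hence $C^+(o,S)\le C+2D$. Substituting these bounds into (\ref{eq:score}) and using (\ref{eq:certificate}) proves (i).

\emph{Complexity.} There are $O(n^2\sqrt{\log n})$ programs, each of polynomial size. To avoid square roots, we use $(v_x)_{x\ne o}$ as a basis of $\mathcal H$. Its Gram matrix $(\Delta L_o)^{-1}$ is rational, so (\ref{eq:sdp}) has rational data in this basis.

The feasible set is bounded. The point
$$z_x=\tfrac1{2n},\qquad q_{x,j}=z_xv_x,\qquad Y_j=\tfrac1nI\qquad(1\le j<J)$$
satisfies every constraint with an inverse-polynomial margin, because $b\ge2$. The change of basis distorts lengths by a factor at most exponential in a polynomial of the input size. The feasible set therefore contains a known ball and lies in a known ball, both of polynomial encoding length. Under these conditions, the ellipsoid method finds a feasible rational point within $1/2$ of the optimum in polynomial time \cite{gls}. Finally, the rounding needs only ranks, projections, and comparisons of squared distances, all of which can be computed exactly in rational arithmetic.
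\end{IEEEproof}

\section{Further Structure of the Cover Time}
\label{sec:further}

This section records the formula that underlies the algorithm and gives two complementary results.

\subsection{A Convex Formula}

\begin{theorem}
\label{thm:formula}
In a connected weighted undirected graph, let $S$ contain a node other than $o$, and take $\Delta=\Delta(o,S)$. Then $\gamma=\gamma(S)$ satisfies
\begin{align*}
|w(S)-\gamma|&=O(\gamma^{2/3}),\\
|C^+(o,S)-\tfrac12\Delta\gamma^2|&=O(\Delta\gamma^{5/3}).
\end{align*}
\end{theorem}

\begin{IEEEproof}
Some $x\in S$ has $|v_x|=1$, so $\gamma\ge1$. An optimal chaining gives a feasible point of (\ref{eq:sdp}) with $b=\max\{2,\lceil\gamma\rceil\}$, in which $z$ is the indicator of $S$. With $k=|S|$, Proposition \ref{prop:round} must return $S$ itself. Hence $w(S)\le\gamma+O(\gamma^{2/3})$. If $w(S)<\gamma$, then Lemma \ref{lemma:gamma} gives $\gamma-w(S)=O(\gamma^{2/3})$. The second estimate follows from the first and Lemma \ref{lemma:width}.
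\end{IEEEproof}

No such formula holds for general Gaussian processes. For a fine net of the unit sphere in $\mathbb R^d$, the whole space is available at the first level with $N_j\ge d$. Thus $\gamma=O(\sqrt{\log d})$, whereas the width has order $\sqrt d$. Lemma \ref{lemma:packing} excludes such configurations.

\subsection{Maximizing the Cover Time}

The greedy algorithm starts from the empty set and adds, $k$ times, a node that increases $C(\rho,\cdot)$ the most. By submodularity \cite{clark}, it achieves a ratio of $1-1/e$. The random ordering argument of Matthews \cite{matthews} gives a better ratio when the cover time dominates the hitting times. Reversibility is not needed here.

\begin{proposition}
Consider any finite irreducible Markov chain. Let $S^*$ maximize $C(\rho,\cdot)$ over sets of size $k\ge2$. Write $C=C(\rho,S^*)$ and $D=D(\rho,S^*)$, and suppose that $C\ge D$. With exact evaluations, the greedy set has cover time at least
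$$C-D-D\ln\big(1+2\ln(C/D)\big).$$
\end{proposition}

\begin{IEEEproof}
Order $S^*$ uniformly at random. The $i$-th node is visited last among the first $i$ nodes with probability $1/i$. By the strong Markov property, adding it raises the expected cover time by at most $D/i$. Hence $C\le D\sum_{i\le k}1/i$, and for each $1\le m\le k$ some set of size $m$ has cover time at least $C-D\ln(k/m)$.

Put $t=1+2\ln(C/D)$. The first of these bounds gives $1\le t\le k$, so $m=\lceil k/t\rceil$ satisfies $t/2\le k/m\le t$. For a nondecreasing submodular function that vanishes on the empty set, $k$ greedy steps attain at least a fraction $1-e^{-k/m}$ of the best value on sets of size $m$ \cite{nwf}. The greedy value is therefore at least $C-D\ln t-Ce^{-t/2}$, and $Ce^{-t/2}\le D$.
\end{IEEEproof}

\subsection{Hardness of Exact Minimization}

\begin{proposition}
Finding an optimal solution of (\ref{eq:problem}) is NP-hard, even for symmetric transition matrices and $\rho=\pi$.
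\end{proposition}

\begin{IEEEproof}
We reduce from the clique problem in regular graphs, which is NP-hard because independent set is NP-hard in cubic graphs \cite{gj}. Let $A$ be the adjacency matrix of a $d$-regular graph with $d\ge1$, and let $2\le k<n$. Write $e(S)$ for the number of its edges inside $S$. Define
$$P=P_0+\epsilon(A/d-P_0),\qquad P_0=\mathbf 1\mathbf 1^T/n,\qquad\epsilon=8^{-n}.$$
For a set $T$ of size $j$ with $1\le j<n$, we have $H(\pi,T)=\frac1n\mathbf 1^T(I-P')^{-1}\mathbf 1$, where $P'$ is the restriction of $P$ to $V\setminus T$. At $\epsilon=0$, the inverse has norm $n/j$ and maps $\mathbf 1$ to $(n/j)\mathbf 1$. Since $A/d-P_0$ annihilates constant vectors, its quadratic form takes the same value at the indicators of $T$ and $V\setminus T$. Expanding the inverse gives
$$H(\pi,T)=\frac{n-j}{j}+\frac{\epsilon n}{j^2}\Big(\frac{2e(T)}d-\frac{j^2}n\Big)+O(n^3\epsilon^2).$$
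By inclusion--exclusion, $C(\pi,S)$ is the sum of $(-1)^{|T|+1}H(\pi,T)$ over nonempty $T\subseteq S$. Hence, for $|S|=k$,
$$C(\pi,S)=c_0-\frac{2n\epsilon}{d}\,\kappa\,e(S)+O(2^nn^3\epsilon^2),$$
where $c_0$ does not depend on $S$ and
$$\kappa=\sum_{j=2}^k\binom{k-2}{j-2}\frac{(-1)^j}{j^2}=\int_0^1t(1-t)^{k-2}\ln\frac1t\,dt.$$
Since $\ln(1/t)\ge1-t$, we have $\kappa\ge1/(k(k+1))$. For large $n$, the remainder is negligible compared with the contribution of one edge. Every minimizer of $C(\pi,S)$ then maximizes $e(S)$, and so reveals whether a clique of size $k$ exists.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

We compare Theorem \ref{thm:main} with two simpler methods, on instances that can be analyzed by hand.

First consider the complete graph with loops, with all transition probabilities equal to $1/n$ and $n\ge3$. Here $C(\pi,S)=n\sum_{i\le|S|}1/i-1$ for nonempty $S$. The cover time is strictly concave in $|S|$. Hence, for every $\psi$, the penalized objective $C(\pi,S)-\psi|S|$ of \cite{clark} is minimized only at $\emptyset$ or $V$.

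Next consider a tree, with time measured in units in which commute times equal resistances. The root $o$ has $k$ leaves attached by edges of resistance $1$. An edge of resistance $2$ joins $o$ to a hub, which has $k$ leaves attached by edges of resistance $(\ln k)^{-1/2}$. The $k$ nodes nearest to $o$ in commute time are $o$ and $k-1$ of its own leaves. By Lemma \ref{lemma:width}, their round-trip cover time is $(1+o(1))\ln k$, whereas that of the leaves of the hub is $(1+o(1))\sqrt{\ln k}$. Choosing the nearest nodes thus loses an unbounded factor. Since all commute times are bounded, Theorem \ref{thm:main}(ii) guarantees a value of at most $(1+o(1))\sqrt{\ln k}$.

\section{Conclusion}
\label{sec:conclusion}

We considered the problem of choosing $k$ targets that a reversible random walk covers as quickly as possible. Projections of the resistance embedding have covering numbers that are linear in their dimension, and as a result the cover time is described by a convex program. Rounding a fractional version of this program gives exactly $k$ targets, with an approximation ratio that tends to one when the cover time of an optimal set dominates its hitting times. For a stationary start and for round trips, the ratio is bounded on all instances.

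The results have three limitations. When cover and hitting times are comparable, the constant factor is large, and we do not obtain an approximation scheme. For a one-way walk from an arbitrary initial distribution, the additive term $D$ can exceed the optimum. Finally, the minimization algorithm relies on reversibility, and we make no claim about it for directed graphs or controlled walks.

\end{document}
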